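# A Threshold Proof of the Greedy Guarantee for Compressive Summarization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sakaue et al. (2018) maximize a monotone submodular function $g$ with $g(\emptyset)=0$ over unions of rooted subtrees of sentence trees, subject to a length limit. Their Theorem 1 gives a greedy algorithm the approximation ratio $\frac12(1-e^{-1/\lambda})$, where $\lambda$ is the largest number of leaves of a sentence tree. This note proves that theorem by examining a single iteration of the algorithm, with no recurrence to solve. For the same algorithm and assumptions, the argument gives the slightly larger ratio $1/(2\lambda+1)$. An example shows that the algorithm cannot guarantee more than $1/(2\lambda)$.

## A Properties of f and c

Let $T_1,\dots,T_N$ be disjoint finite rooted trees, one per sentence, and let $V$ be the set of all their vertices. Write $\lambda$ for the largest number of leaves of any $T_i$, counting a one-vertex tree as having one leaf. Each $v\in V$ has a length $\ell_v\ge0$, and $g:2^V\to\mathbb R$ is monotone and submodular with $g(\emptyset)=0$.

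Let $P$ be the set of paths that start at the root of some $T_i$, and let $V_p$ be the vertex set of $p\in P$. The value and cost of $X\subseteq P$ are

$$
f(X):=g(V_X),\qquad c(X):=\sum_{v\in V_X}\ell_v,\qquad\text{where } V_X:=\bigcup_{p\in X}V_p .
$$

The sets $V_X$ are exactly the unions of rooted subtrees. The problem is to maximize $f(X)$ subject to $c(X)\le L$, for a given $L>0$. We abbreviate $\{p\}$ to $p$ and $X\cup\{p\}$ to $X+p$. We write $f(p\mid X):=f(X+p)-f(X)$, and likewise for $c$. A path with $c(p)>L$ belongs to no feasible solution, so such paths are discarded from $P$ at the outset. If none remain, the problem is trivial.

The function $f$ is monotone, and $f(\emptyset)=0$. For $A\subseteq B\subseteq P$, the intersection of $V_{A+p}$ and $V_B$ contains $V_A$, and their union is $V_{B+p}$. Submodularity and monotonicity of $g$ therefore give $f(p\mid B)\le f(p\mid A)$, so $f$ is submodular. For arbitrary $A,B\subseteq P$, adding the paths of $B$ to $A$ one at a time yields

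$$
f(B)\le f(A\cup B)\le f(A)+\sum_{q\in B}f(q\mid A). \tag{A1}
$$

For the cost, we have $c(\emptyset)=0$ and $0\le c(q\mid A)\le c(q)$, since $c(q\mid A)$ is the total length of $V_q\setminus V_A$.

## B Proof of Theorem 1

The proof of Sakaue et al. (2018), the only earlier one I know for general $\lambda$, follows Khuller et al. (1999) and Sviridenko (2004). It rearranges marginal gains along a maximal path cover, shows that each greedy step contracts the gap to the optimum, solves the resulting recurrence, and bounds a product. Streamlined proofs for additive costs, such as the version of Wolsey's (1982) argument in Baliga et al. (2026, Proposition 7), also rest on this recurrence.

The proof below replaces those four steps with one threshold on gain per unit cost. Such thresholds are a known tool in the design of algorithms for additive costs (Badanidiyuru and Vondrák, 2014; Huang et al., 2017). The closest argument is that of Yu et al. (2016), whose streaming algorithm achieves $1/(1+2d)-\epsilon$ under $d$ knapsack constraints by the same kind of balancing. Here the cost is not additive, and the threshold appears only in the analysis, where it is defined from the algorithm's own output. The count in Lemma 1 is due to Sakaue et al. (2018, proof of Lemma 2) and is reproved. No cited result is assumed.

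The algorithm under study is the following.

**Algorithm 1** (Sakaue et al., 2018).

```
 1: U ← P, X ← ∅
 2: while U ≠ ∅ do
 3:     choose p ∈ U maximizing the density f(p | X) / c(p | X)
 4:     if c(X + p) ≤ L then
 5:         X ← X + p
 6:     end if
 7:     U ← U − p
 8: end while
 9: choose p̂ ∈ P maximizing f(p̂)
10: return Y, the one of X and {p̂} with the larger value of f
```

Ties are broken arbitrarily. A positive gain at zero cost has density $+\infty$, and $0/0$ may be given any value. The path chosen in Step 3 is *accepted* if it passes the test in Step 4, and *rejected* otherwise. The output $Y$ is feasible, and every single path and every set of accepted paths has value at most $f(Y)$.

**Lemma 1.** *Some optimal solution $X^*$ satisfies $\sum_{q\in X^*}c(q)\le\lambda L$.*

*Proof.* Take an inclusion-minimal optimal solution $X^*$. None of its paths is contained in another, since the smaller one could be deleted without changing $V_{X^*}$. Extend each path of $X^*$ to a leaf. Two paths that extend to the same leaf are nested, so these leaves are distinct. Hence each tree contains at most $\lambda$ paths of $X^*$, and each vertex lies on at most $\lambda$ of them. Thus $\sum_{q\in X^*}c(q)\le\lambda\,c(X^*)\le\lambda L$. ∎

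Now define the threshold

$$
\rho:=\frac{2f(Y)}{L}.
$$

**Lemma 2.** *There is a set $Z$ of accepted paths such that $f(q\mid Z)\le\rho\,c(q)$ for all $q\in P$.*

*Proof.* If $f(Y)=0$, every path has value $0$ and $Z=\emptyset$ works. So assume $\rho>0$. List the paths in the order in which Step 3 chooses them. Let $Z$ be the longest initial segment of this list that consists of accepted paths and satisfies

$$
f(Z)\ge\rho\,c(Z). \tag{A2}
$$

The empty segment qualifies, so $Z$ exists. If $Z=P$, all marginal gains vanish and we are done. Otherwise, let $p$ be the next path in the list. Then

$$
f(Z+p)<\rho\,c(Z+p). \tag{A3}
$$

Indeed, if $p$ is accepted, this follows from the maximality of $Z$. If $p$ is rejected, then

$$
f(Z+p)\le f(Z)+f(p)\le 2f(Y)=\rho L<\rho\,c(Z+p).
$$

Subtracting (A2) from (A3) gives $0\le f(p\mid Z)<\rho\,c(p\mid Z)$, so $p$ has density less than $\rho$. When $p$ was chosen, the algorithm had $X=Z$ and $U=P\setminus Z$. A path $q$ with $f(q\mid Z)>\rho\,c(q\mid Z)$ would have been in $U$ with density greater than $\rho$, contradicting the choice of $p$. Therefore $f(q\mid Z)\le\rho\,c(q\mid Z)\le\rho\,c(q)$ for all $q\in P$. ∎

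**Theorem 1.** *For every instance described in Section A, the output $Y$ of Algorithm 1 and an optimal solution $X^*$ satisfy*

$$
f(Y)\ \ge\ \frac{1}{2\lambda+1}\,f(X^*)\ \ge\ \frac12\left(1-e^{-1/\lambda}\right)f(X^*).
$$

*Proof.* Take $X^*$ from Lemma 1 and $Z$ from Lemma 2. By (A1),

$$
f(X^*)\le f(Z)+\sum_{q\in X^*}f(q\mid Z)\le f(Y)+\rho\lambda L=(2\lambda+1)f(Y).
$$

To compare the two constants, put $x=1/(2\lambda)$. Since $\ln\frac{1+x}{1-x}=2\left(x+\frac{x^3}{3}+\cdots\right)>2x$, we have

$$
1-e^{-1/\lambda}<1-\frac{1-x}{1+x}=\frac{2}{2\lambda+1}.\qquad∎
$$

## C Nearly tight instances

This section is not needed for Theorem 1. It shows that, for every $\lambda\ge1$, the single threshold loses little.

Fix a positive integer $m$ and set $L=2m+2\lambda$. Take two stars, each with a root of length $m$ and $\lambda$ leaves of length $1$. Add a third tree consisting of one vertex $u$ of length $m+2\lambda$. Let $g$ be additive, with weight $0$ on the roots of the stars, weight $1$ on their leaves, and weight

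$$
w=\frac{m+2\lambda+1}{m+1}>1
$$

on $u$.

Initially, every path in a star has density at most $1/(m+1)$, while $u$ has density $w/(m+2\lambda)>1/(m+1)$. Algorithm 1 therefore accepts $u$ first. The remaining budget is $m$, which is too small to reach a leaf of either star. Since $u$ is also the best single path, $f(Y)=w$.

The two stars together have cost $L$ and value $2\lambda$, and $w\to1$ as $m\to\infty$. With Theorem 1, this places the worst-case ratio of Algorithm 1 between $1/(2\lambda+1)$ and $1/(2\lambda)$. Its exact value is not determined here. In the special case where every tree is a single vertex, costs are additive and constants better than $1/3$ are known (Wolsey, 1982; Baliga et al., 2026).
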